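\documentclass{article}
\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{geometry}
\newtheorem{theorem}{Theorem}
\newcommand{\proof}{Proof:\ }
\newcommand{\qed}{$\Box$}
\numberwithin{equation}{section}

\title{Short Proofs for Two Algorithms on the Swapped Dragonfly}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Swapped Dragonfly $D3(K,M)$ is a network of $KM^2$ routers. Draper proved that if $s$ divides $K$ and $M$, then $n$ nodes spread equally over the routers can complete an all-to-all exchange in $n^2/(KM^2s)$ rounds. This paper gives a short, self-contained proof in which one formula assigns every packet to its round. The proof has no use for the common factor. The results are:
\begin{itemize}
\item For all $K$ and $M$, the exchange can be done in $n^2/(KM^2\min(K,M))$ rounds. If $M\ge 2$, no algorithm that sends each packet along its source-vector path uses fewer.
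\item If $s$ divides $M$ and $s\le\min(K,M/2)$, the exchange can be pipelined to finish in $n^2/(KM^2s)+2$ steps.
\item If $KM$ divides $n$ and routers can duplicate packets, two $n\times n$ matrices can be multiplied on $D3(K^2,M)$ in $n^2/(KM)$ rounds of two hops, followed by $(n/(KM))^2$ single hops.
\end{itemize}
No link conflict occurs in any of these algorithms.
\end{abstract}

\section{Introduction}

This paper simplifies the proof of the all-to-all theorem for the Swapped Dragonfly \cite[Theorem 3]{Dra:four}. The network and its routing were introduced in \cite{Dra:swp}. The definitions are repeated below, and no result of either paper is assumed.

The routers of $D3(K,M)$ are the triples $(c,d,p)$, with $c$ taken modulo $K$ and with $d$ and $p$ taken modulo $M$. The $M$ routers that share $c$ and $d$ form drawer $(c,d)$. A router has a local port $\delta$ for each $0\le\delta<M$ and a global port $\gamma$ for each $0\le\gamma<K$. The ports lead to
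\begin{equation}
(c,d,p)\stackrel{\delta}{\longrightarrow}(c,d,p+\delta)
\qquad\textrm{and}\qquad
(c,d,p)\stackrel{\gamma}{\longrightarrow}(c+\gamma,p,d).
\label{eq:ports}
\end{equation}
Local port $0$ means that the packet is held where it is. Both maps in (\ref{eq:ports}) are invertible, so \emph{each port permutes the routers}.

A hop takes one step. Links carry traffic in both directions, and a router may use all its ports at once. A \emph{link conflict} occurs when two packets leave the same router by the same port in the same step.

A packet with source-vector $(\gamma,\pi,\delta)$ makes a local hop, a global hop and a second local hop:
\begin{equation}
(c,d,p)\stackrel{\delta}{\longrightarrow}(c,d,p+\delta)
\stackrel{\gamma}{\longrightarrow}(c+\gamma,p+\delta,d)
\stackrel{\pi}{\longrightarrow}(c+\gamma,p+\delta,d+\pi).
\label{eq:path}
\end{equation}
Exactly one vector leads from $(c,d,p)$ to $(c',d',p')$, namely $(c'-c,\,p'-d,\,d'-p)$.

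Compute nodes are attached to the routers. In an \emph{all-to-all exchange} every node has a separate packet for every node. A \emph{round} of the exchange is a set of packets that make the three hops of (\ref{eq:path}) together. As in the proof in \cite{Dra:four}, every router has the same number $X$ of nodes, so there are $n=XKM^2$ nodes. Draper's theorem says that $n^2/(KM^2s)$ conflict-free rounds suffice when $K=ks$ and $M=ms$.

Section 2 proves this theorem, in a stronger form, as Theorem \ref{thm:main}. The rest of the paper is not needed for that proof. Section 3 treats pipelining. Section 4 obtains the bounds on matrix products in \cite[Theorems 1 and 2]{Dra:four}. The hypercube emulation and the broadcast algorithm of \cite{Dra:four} are not considered.

\section{$D3(K,M)$}

\begin{theorem}\label{thm:main}
On $D3(K,M)$ with $X$ nodes at each router, an all-to-all exchange among the $n=XKM^2$ nodes can be done in
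$$X^2M\max(K,M)=\frac{n^2}{KM^2\min(K,M)}$$
conflict-free rounds. In particular, if $K=ks$ and $M=ms$, then $n^2/(KM^2s)$ rounds suffice.
\end{theorem}

\proof
First let $X=1$, and put $N=\max(K,M)$. Every router sends its packet with vector $(\gamma,\pi,\delta)$ in the round labeled
\begin{equation}
\bigl(\,(\pi-\delta)\bmod M,\ \ (\gamma-\delta)\bmod N\,\bigr).
\label{eq:label}
\end{equation}
This delivers every packet in $MN$ rounds.

The label and any one coordinate determine the vector. Indeed, since $0\le\pi,\delta<M$ and $0\le\gamma,\delta<N$, the first entry of the label recovers either of $\pi,\delta$ from the other, and the second recovers either of $\gamma,\delta$ from the other. Now suppose two packets of a round leave the same router by the same port on the same hop. Their vectors share a coordinate, so they are equal. The packets therefore reached this router through the same sequence of ports. Each port permutes the routers, so they have the same source and are the same packet. Hence there is no conflict.

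For general $X$, run this exchange once for each of the $X^2$ pairs $(i,j)$, with the $i$th node of every router sending to the $j$th node of every router. The last assertion follows from $s\le\min(K,M)$.
\qed

\medskip
As an illustration, the eighteen vectors of $D3(2,3)$, written $\gamma\pi\delta$, fall into the following nine rounds $(a,b)$.
$$
\begin{array}{c|ccc}
 & b=0 & b=1 & b=2\\ \hline
a=0 & 000,\ 111 & 022,\ 100 & 011,\ 122\\
a=1 & 010,\ 121 & 002,\ 110 & 021,\ 102\\
a=2 & 020,\ 101 & 012,\ 120 & 001,\ 112
\end{array}
$$
In general the vectors of a round have distinct $\gamma$ and distinct $\delta$, so there are at most $\min(K,M)$ of them. There are $KM^2=MN\min(K,M)$ vectors in all, so every round has exactly $\min(K,M)$. If $s$ divides $K$ and $M$, cutting the rounds into groups of $s$ vectors gives exactly the parameters of \cite{Dra:four}: $n^2/(KM^2s)$ rounds, in each of which every router sends $s$ packets.

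The proof in \cite{Dra:four} arranges cosets of the subgroups generated by $s$ in a ``disagreeable array'' and draws rounds from its columns. It then makes $s^2$ arrays by shifting rows, argues that no vector is repeated, and counts the vectors to see that none is missed. Freedom from conflict is quoted from \cite{Dra:swp}. Here the rounds are the level sets of the function (\ref{eq:label}), so each vector is used once automatically. The cosets, arrays, shifts and counting are not needed, and neither is the common factor. For instance, on $D3(7,16)$ with $X=1$ the theorem of \cite{Dra:four} gives $1792$ rounds, which is lowered there to an estimated $569$ by passing to a sub-network. Theorem \ref{thm:main} gives $256$.

The ingredients are known. Making a round out of vectors that differ in every coordinate is Draper's idea \cite{Dra:swp,Dra:four}. Tracing a conflict back through ports that act as permutations is the argument of Dougherty and Faber \cite[Theorem 1]{Dou:span}. The label (\ref{eq:label}) is the cyclic Latin square construction for coloring the edges of a complete three-partite hypergraph; see Berge \cite{Ber:col}. What is added here is the observation that this coloring is already the whole schedule.

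\begin{theorem}\label{thm:lower}
Let $M\ge2$ and let every router of $D3(K,M)$ have $X$ nodes. An all-to-all exchange that sends each packet from its source to its destination along the path (\ref{eq:path}) needs at least $X^2M\max(K,M)$ conflict-free rounds.
\end{theorem}

\proof
The path from $(c,d,p)$ to $(c',d',p')$ passes through $(c,d,d')$ and $(c',d',d)$. So the $X^2M^2$ packets from drawer $(0,0)$ to drawer $(0,1)$ all take $(0,0,1)\rightarrow(0,1,0)$ as their second hop. The $X^2KM$ packets from router $(0,0,0)$ to the routers with $d'=1$ all take $(0,0,0)\rightarrow(0,0,1)$ as their first hop. A round contains at most one packet from each of these two sets.
\qed

\medskip
The same count shows why the nodes are assumed to be spread equally. On $D3(3,3)$, put one node at each router and a second node at $(0,0,0)$. Twelve packets then share one global link, while $n^2/(KM^2s)=28^2/81<10$ for $s=3$. For an unequal distribution, the bound $X^2M\max(K,M)$ of Theorem \ref{thm:main} holds with $X$ the largest number of nodes at a router.

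\section{$D3(K,ms)$}

Run one after another, $T$ rounds take $3T$ steps. If the rounds overlap, with at most one launched per step, the only new source of conflict is that the first hop of a round and the third hop of the round launched two steps earlier are both local. Launching only at steps congruent to $1$ or $2$ modulo $4$ avoids this and takes at most $2T+1$ steps. These are Schedules 3 and 2 of \cite{Dra:four}, and both apply to Theorem \ref{thm:main}. The next theorem launches a round at every step.

\begin{theorem}\label{thm:pipe}
Let $M=ms$ with $m\ge2$ and $s\le K$. On $D3(K,M)$ with $X$ nodes at each router, an all-to-all exchange among the $n=XKM^2$ nodes can be done without link conflicts in $n^2/(KM^2s)+2$ steps.
\end{theorem}

\proof
Cut the local ports into $m$ intervals $I_x$ of $s$ consecutive ports, indexed by $x$ modulo $m$. Say that a vector has type $(x,y)$ if $\delta\in I_x$ and $\pi\in I_{y+1}$. Divide the vectors of each type into $sK$ rounds by the label
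$$\bigl(\,(\pi-\delta)\bmod s,\ \ (\gamma-\delta)\bmod K\,\bigr).$$
A port in a given interval is determined by its residue modulo $s$, and also by its residue modulo $K$. So within a type the label and one coordinate determine the vector, and each round is conflict-free as in Theorem \ref{thm:main}. Repeating the rounds for the $X^2$ pairs of node numbers gives $T=X^2m^2sK=n^2/(KM^2s)$ rounds.

Regard a round of type $(x,y)$ as an arc from $x$ to $y$ in a directed graph on $m$ vertices. Every ordered pair of vertices carries the same positive number of arcs. The graph is therefore connected with in-degree equal to out-degree, and it has an Euler circuit. Launch the first $\lceil T/2\rceil$ rounds of the circuit at steps $1,3,5,\dots$ and the others at steps $2,4,6,\dots$. The last launch is at step $T$, so the exchange ends at step $T+2$.

In step $t$ only the round launched at $t-1$ uses global ports, and only those launched at $t-2$ and $t$ use local ports. If both of the latter exist, they are consecutive in the circuit, so their types are $(x,y)$ and $(y,z)$ for some $x,y,z$. The earlier one is using ports in $I_{y+1}$ and the later one is using ports in $I_y$. These intervals are disjoint because $m\ge2$.
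\qed

\medskip
Schedule 1 of \cite{Dra:four} applies when $s$ divides both $K$ and $M$ and $s\le M/2$. For $X=1$ it uses $KM^2/s$ rounds and $KM$ delays.\footnote{The time displayed for Schedule 1 in \cite{Dra:four} divides this total by $s$ once more. That appears to be a misprint. For $K=s=2$ and $M=4$ it gives $12$ steps, although one global link carries $16$ packets by the proof of Theorem \ref{thm:lower}.} Theorem \ref{thm:pipe} covers all these cases and has no delays.

\section{$D3(K^2,M)$}

Write $(a,b;d,p)$ for the router $(a+bK,d,p)$ of $D3(K^2,M)$, where $0\le a,b<K$. The rows and columns of a $KM\times KM$ matrix are indexed by pairs, and the entry in row $(a,d)$ and column $(b,p)$ is stored at $(a,b;d,p)$. An $n\times n$ matrix with $n=XKM$ is stored in the same way, with $X\times X$ blocks for entries. This is the layout of \cite{Dra:four}. As there, a router may copy a packet to all its local ports or all its global ports, a hop takes time $t_w$, and an off-and-on (a visit to the attached node) takes time $t_s$. Arithmetic on blocks is not counted in the network time.

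\begin{theorem}\label{thm:matrix}
Let $n=XKM$, and suppose routers can duplicate packets. On $D3(K^2,M)$ the product of two $n\times n$ matrices can be formed, in the same layout as the factors and without link conflicts, in $n^2/(KM)$ rounds of two hops followed by $X^2$ single hops. The network time is at most $(3t_w+2t_s)\,n^2/(KM)$.
\end{theorem}

\proof
First let $X=1$, and call the factors $A$ and $B$. There is one round for each of the $KM$ index pairs $(t,v)$. In that round, for all $a,b,d,p$, entries are copied along the paths
$$
\begin{array}{lccccc}
A_{(a,d),(t,v)}: & (a,t;d,v) & \stackrel{\textrm{\scriptsize local}}{\longrightarrow} & (a,t;d,p) & \stackrel{\textrm{\scriptsize global}}{\longrightarrow} & (a,b;p,d),\\[4pt]
B_{(t,v),(b,p)}: & (t,b;v,p) & \stackrel{\textrm{\scriptsize global}}{\longrightarrow} & (a,b;p,v) & \stackrel{\textrm{\scriptsize local}}{\longrightarrow} & (a,b;p,d).
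\end{array}
$$
On each hop one matrix uses local ports and the other uses global ports. In each line, the address of a sending router determines the entry it sends. Hence there is no conflict. The node at $(a,b;p,d)$ multiplies the two entries it receives and adds the result to a running sum. After all the rounds this sum is $(AB)_{(a,d),(b,p)}$. One hop over global port $0$ takes it to its place $(a,b;d,p)$.

For general $X$ a block is $X^2$ packets, so each round and the final hop are repeated $X^2$ times. Each round and each final hop ends with one off-and-on. The time is $KMX^2(2t_w+t_s)+X^2(t_w+t_s)$, which is at most $(3t_w+2t_s)KMX^2$.
\qed

\medskip
Theorems 1 and 2 of \cite{Dra:four} use the same number of rounds and allow time $4t_w+2t_s$ for each. That algorithm forms the product one row at a time and has a second phase that accumulates sums across the network. The algorithm above is the outer product method of Agarwal, Gustavson and Zubair \cite{Aga:mat} and of van de Geijn and Watts \cite{Gei:summa}, fitted to the swap. Each sum is formed at a single node, so there is no accumulation phase. It applies to the full matrix product and does not replace the one-round vector-matrix product described in \cite{Dra:four}.

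\section{Conclusion}

The bounds in the three theorems of \cite{Dra:four} follow directly from the definition of the ports:
\begin{enumerate}
\item With $X$ nodes at each router, the label (\ref{eq:label}) schedules an all-to-all exchange on any $D3(K,M)$ in $X^2M\max(K,M)$ rounds. For $M\ge2$ this is the least possible number on source-vector paths.
\item If $s$ divides $M$ and $s\le\min(K,M/2)$, a label of the same kind and an Euler circuit complete that exchange in $X^2KM^2/s+2$ steps.
\item If $KM$ divides $n$ and routers can duplicate packets, an $n\times n$ matrix product on $D3(K^2,M)$ takes network time at most $(3t_w+2t_s)\,n^2/(KM)$.
\end{enumerate}
By the first result, a designer need not give $K$ and $M$ a common factor in order to obtain an all-to-all exchange with few rounds.

\end{document}
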